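# Lower bounds for the Rayleigh–Ritz method with continuously chosen test spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\epsilon$ be the sine of the angle between a simple eigenvector of a complex matrix $A$ and a subspace $\mathcal W$ of dimension $p\ge2$. Jia and Stewart showed that the Rayleigh–Ritz method yields a Ritz value and a refined Ritz vector with errors $O(\epsilon^{1/p})$. We study whether an oblique projection can do better when its test space depends continuously on $A$ and $\mathcal W$. For each $p$ and $c\ge1$ there is a single matrix on which every such method with projectors of norm at most $c$ has, on suitable Krylov subspaces, errors of order at least $\epsilon^{1/p}$ in all its Ritz values, Ritz vectors, and refined Ritz vectors. With no bound on the projectors, a method that guarantees a Ritz pair with eigenvalue error $r<1$ and tangent error $\sigma$ on a certain family of normal matrices must have $r^{p-1}\sigma\ge\epsilon$. On that family this inequality is asymptotically sharp. For eigenspaces of dimension $2\le\ell<p$, the worst-case error of the Ritz pairs is at least $\frac14\epsilon^{1/(q+1)}$ even if infinite Ritz values are allowed, where $q$ is the largest prime power not exceeding $p-\ell$.

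## 1. Introduction

An iterative eigensolver has two tasks. It must build a subspace $\mathcal W$ that nearly contains a wanted eigenvector $x$ of a matrix $A$, and it must then find the approximation hidden in $\mathcal W$. The second task is usually performed by a projection of the following kind.

$$
\begin{array}{ll}
1.&\text{Choose a test space }\mathcal V\text{ of dimension }p=\dim\mathcal W.\\
2.&\text{Find bases }W\text{ and }V\text{ with }W^HW=V^HW=I.\\
3.&\text{Compute the eigenpairs }(\nu,y)\text{ of }B=V^HAW.\\
4.&\text{Select one of the Ritz pairs }(\nu,\tilde x)=(\nu,Wy).
\end{array}\tag{1.1}
$$

The choice $\mathcal V=\mathcal W$ gives the classical Rayleigh–Ritz method.

Jia and Stewart [8] analyzed the classical method in terms of $\epsilon=\sin\angle(x,\mathcal W)$. They proved that some Ritz value has error $O(\epsilon^{1/p})$, and that the refined Ritz vector of [6] inherits this bound. For the Ritz vectors themselves, and for Ritz approximations to eigenspaces, they obtained errors $O(\epsilon)$ under a uniform separation condition, which keeps the unwanted Ritz values away from the wanted ones. They closed by predicting that their results would extend to oblique quotients $V^HAW$ with $\|V\|\|W\|$ bounded. Harmonic projections were later analyzed along the same lines [7, 14].

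For the classical method the exponent $1/p$ is attained; see Shao [10, Example 2]. Other examples of badly placed Ritz values are given in [3, 4]. But an example for one test space says nothing about another, and a better choice of $\mathcal V$ might cure the trouble. Indeed, Shao has shown that a Gaussian test space gives errors $O(\epsilon)$ for a simple eigenpair with high probability. It is natural to look for a formula $\mathcal V=\mathcal V(A,\mathcal W)$ that does so with certainty.

The main contribution of this paper is to show that no continuous formula in (1.1) can improve the worst-case exponent $1/p$. The formula may use all of $A$, it may depend on $x$ and $\epsilon$, and step 4 may select the best pair. We also determine, on a family of normal matrices, the rate at which accuracy in the Ritz value must be exchanged for accuracy in the Ritz vector.

A second contribution concerns eigenspaces. For a single eigenvector, the exchange can be avoided by allowing $V^HW$ to be singular, as harmonic methods do. We show that a lower bound returns as soon as two eigenvalues are wanted.

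The proofs use the Brouwer degree. Topology was used by Smale [12] to show that algorithms for polynomial zeros must branch. His obstruction is to selecting zeros continuously, whereas here the selection in step 4 is unrestricted. Our obstruction is that the unwanted Ritz values cannot be prevented from gathering at a wanted eigenvalue.

Sections 2 and 3 contain the topological lemma and the definitions. We treat Ritz values in Section 4, Ritz pairs in Section 5, eigenspaces in Section 6, and refined Ritz vectors in Section 7. The last section discusses the scope of the results.

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms. As in [8], $\sin\angle(\mathcal X,\mathcal W)=\|W_\perp^HX\|$, where $X$ and $W_\perp$ are orthonormal bases of $\mathcal X$ and $\mathcal W^\perp$, and
$$\operatorname{sep}(L,M)=\min_{\|P\|=1}\|PL-MP\|.$$
The open unit disk is $\mathbb D$, and the Riemann sphere is $\hat{\mathbb C}$. We count $1$ as a prime power.

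Monic polynomials of degree $m$ are identified with points of $\mathbb C^m$. For such a polynomial let $\phi^*(z)=z^m\overline{\phi(1/\bar z)}$. Since $|\phi^*|=|\phi|$ on the unit circle, every unitary $U$ and every vector $g$ satisfy
$$\phi^*(0)=1,\qquad \|\phi^*(U)g\|=\|\phi(U)g\|.\tag{2.1}$$

The zeros of a nonzero polynomial of degree at most $m$, completed by copies of $\infty$, form a multiset of $m$ points of $\hat{\mathbb C}$ that varies continuously with the coefficients. A continuous family of multisets stays continuous if we apply a continuous map to its points. It also stays continuous if we delete one copy of a fixed point that belongs to every member.

We use the following properties of the degree [2]. Let $\Omega\subset\mathbb C^m$ be bounded and open, and let $f:\bar\Omega\to\mathbb C^m$ be continuous and omit $y$ on $\partial\Omega$. Then $\deg(f,\Omega,y)$ is unchanged by homotopies that omit $y$ on $\partial\Omega$. It is additive over disjoint open sets covering $f^{-1}(y)$, and it vanishes if $f^{-1}(y)$ is empty. A proper map into a connected open set has the same degree at every point of that set, and these degrees multiply under composition.

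For $\alpha\in\bar{\mathbb D}^m$ put $\rho_j=\sqrt{1-|\alpha_j|^2}$ and
$$U(\alpha)=R_1R_2\cdots R_m,\qquad R_j=I_{j-1}\oplus\begin{pmatrix}\alpha_j&\rho_j\\ \rho_j&-\bar\alpha_j\end{pmatrix}\oplus I_{m-j}.$$
This is the Schur parametrization of a unitary upper Hessenberg matrix of order $m+1$ with subdiagonal entries $\rho_j$. It is known [5, 11] that the characteristic polynomial $\Phi_\alpha$ of its leading principal submatrix of order $m$ is the last term of the Szegő recurrence
$$\Phi_0=1,\qquad \Phi_j=z\Phi_{j-1}-\alpha_j\Phi_{j-1}^*,\quad j=1,\dots,m.\tag{2.2}$$

The Hessenberg form has two consequences. If $\alpha\in\mathbb D^m$, no eigenvector of $U(\alpha)$ has last component zero. If $\alpha$ is on the boundary, then some $\rho_j$ vanishes, and there is such an eigenvector. Its eigenvalue has modulus one and is a zero of $\Phi_\alpha$.

The second part of the following lemma reduces a degree modulo a prime by means of binomial coefficients. This device is familiar from problems of fair division; see Avvakumov and Karasev [1].

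**Lemma 2.1.** *Let $f$ be a continuous map from $\bar{\mathbb D}^m$ to the multisets of $m$ points of $\hat{\mathbb C}$. Suppose that for each boundary point $\alpha$, the multiset $f(\alpha)$ contains a zero of $\Phi_\alpha$ of modulus one.*

1. *If no $f(\alpha)$ contains $\infty$, then $f(\alpha)=\{0,\dots,0\}$ for some $\alpha\in\mathbb D^m$.*
2. *If $m$ is a prime power, then $f(\alpha)$ is $\{0,\dots,0\}$ or $\{\infty,\dots,\infty\}$ for some $\alpha\in\mathbb D^m$.*

*Proof.* By (2.2), $\Phi_j(0)=-\alpha_j$. Downward induction shows that $\Phi_\alpha=z^m$ only for $\alpha=0$. Near that point,
$$\Phi_\alpha=z^m-\sum_j\alpha_jz^{m-j}+O(\|\alpha\|^2).$$
Hence $\deg(\Phi,\mathbb D^m,z^m)=1$.

Replace each point $\zeta$ of $f(\alpha)$ with $|\zeta|>1$ by $1/\bar\zeta$, and let $\psi_\alpha$ be the monic polynomial with the resulting zeros. On the boundary, $\psi_\alpha$ and $\Phi_\alpha$ share a zero of modulus one, so no convex combination of them is $z^m$. Therefore
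$$\deg(\psi,\mathbb D^m,z^m)=1.\tag{2.3}$$
Thus some $f(\alpha)$ consists entirely of the points $0$ and $\infty$. This proves part 1.

Let $\Sigma_j$ be the set of monic polynomials of degree $j$ with all zeros in $\mathbb D$. It is open and connected in $\mathbb C^j$. Let $O_j\subset\mathbb D^m$ be the open set on which $f(\alpha)$ has $j$ points inside the unit circle and $m-j$ points outside. These sets partition $\psi^{-1}(\Sigma_m)$.

On $O_j$, the inside points and the reflected outside points define a map
$$g_j:O_j\to\Sigma_j\times\Sigma_{m-j}.$$
It is proper, because the preimage of a compact set is closed in $\bar{\mathbb D}^m$. Call its degree $d_j$. The restriction of $\psi$ to $O_j$ is $g_j$ followed by the multiplication map $\Sigma_j\times\Sigma_{m-j}\to\Sigma_m$. Multiplication is proper and holomorphic, and a polynomial with distinct zeros has $\binom mj$ preimages, all regular. Consequently (2.3) becomes
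$$1=\sum_{j=0}^m\binom mj d_j.$$
If $m$ is a power of a prime, that prime divides $\binom mj$ for $0<j<m$. Hence $d_0$ or $d_m$ is nonzero. The corresponding map takes the value $z^m$, which proves part 2. ∎

## 3. The setting

Let $W$ be an orthonormal basis of $\mathcal W$ and $V$ a basis of $\mathcal V$. We always require the pencil $V^H(A-zI)W$ to be regular. Its $p$ eigenvalues in $\hat{\mathbb C}$ are the *Ritz values*. A *Ritz pair* $(N,\tilde X)$ consists of a square matrix $N$ and a matrix $\tilde X$ with orthonormal columns in $\mathcal W$ such that
$$V^H(A\tilde X-\tilde XN)=0.$$
When only angles matter, we do not normalize single Ritz vectors.

A *rule* on a set of problems $(A,\mathcal W)$ is a **continuous** map that assigns a test space to each problem. Under a rule the multiset of Ritz values varies continuously. The rule is *biorthogonal* if we can always arrange $V^HW=I$, as in (1.1). In that case $\Pi=WV^H$ is the projector onto $\mathcal W$ along $\mathcal V^\perp$. A biorthogonal rule is *bounded by $c$* if $\|\Pi\|\le c$. This is implied by the condition $\|V\|\|W\|\le c$ proposed in [8].

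For example, the classical method is bounded by $1$. The choice $\mathcal V=H\mathcal W$, with $H$ fixed and positive definite, is a bounded rule. The harmonic choice $\mathcal V=(A-\tau I)\mathcal W$ is a rule wherever $A-\tau I$ is nonsingular, but it need not be biorthogonal.

Throughout, $0<\epsilon<1$ is the sine of the angle between the wanted eigenspace and $\mathcal W$, and
$$t=\frac{\epsilon}{\sqrt{1-\epsilon^2}}$$
is the tangent.

For bounded rules, the upper bound for a Ritz value extends as predicted in [8]. If $Ax=\lambda x$ and $\|x\|=1$, then
$$(B-\lambda I)W^Hx=-V^H(A-\lambda I)(x-WW^Hx).$$
Thus one singular value of $B-\lambda I$ is at most $c\|A-\lambda I\|t$, and the others are at most $c\|A-\lambda I\|$. Taking the determinant gives a Ritz value with
$$|\nu-\lambda|\le c\,\|A-\lambda I\|\,t^{1/p}.\tag{3.1}$$

Our examples are Krylov subspaces or hyperplanes. The first part of the next lemma is standard [9].

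**Lemma 3.1.** *Let $\mathcal W=\operatorname{span}\{b,Ab,\dots,A^{p-1}b\}$ have dimension $p$. Let $V^HW=I$, and let $\chi(z)=\prod_j(z-\nu_j)$ be the characteristic polynomial of $B$.*

1. *For every monic $\pi$ of degree $p$, we have $\chi(A)b=(I-\Pi)\pi(A)b$. The Ritz vectors for $\nu_1$ are the multiples of $\psi(A)b$, where $\psi=\chi/(z-\nu_1)$.*
2. *If $A=\operatorname{diag}(0,U)$ with $U$ unitary, and $x$ is the first coordinate vector, then these Ritz vectors satisfy*
$$t\cot\angle(x,\tilde x)\le|\nu_2\cdots\nu_p|.\tag{3.2}$$

*Proof.* The vector $(I-\Pi)\pi(A)b$ equals $A^pb-\Pi A^pb=\chi_1(A)b$, where $\chi_1$ is monic of degree $p$. In the Krylov basis, the restriction of $\Pi A$ to $\mathcal W$ is the companion matrix of $\chi_1$. Hence $\chi_1=\chi$, and the eigenvectors have the stated form.

For part 2, write $b=(\beta,g)$, so that $\tilde x=(\beta\psi(0),\psi(U)g)$. The vector $\psi^*(A)b=(\beta,\psi^*(U)g)$ also lies in $\mathcal W$. By (2.1), it follows that $t|\beta|\le\|\psi(U)g\|$. This gives (3.2). ∎

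Finally, let $A$ have order $p+1$, and let $\mathcal W=u^\perp$ and $\mathcal V=v^\perp$. Complete $W$ and $V$ to bases by appending $u$ and $v$. The determinant of the pencil is then a cofactor, and so
$$\det\bigl(V^H(zI-A)W\bigr)=\text{const}\cdot u^H\operatorname{adj}(zI-A)\,v\tag{3.3}$$
with a nonzero constant. The normalization $V^HW=I$ is possible exactly when $u^Hv\ne0$. The constant is then $1/u^Hv$, and $I-\Pi=vu^H/u^Hv$.

## 4. The convergence of Ritz values

We now show that the exponent in (3.1) is attained by every bounded rule. Let $S$ be the cyclic shift of order $k$, so that $Se_j=e_{j+1}$ with indices modulo $k$. For $\kappa\ge0$ set
$$A_\kappa=\begin{pmatrix}0&\kappa e_0^H\\0&S\end{pmatrix},\qquad x=\begin{pmatrix}1\\0\end{pmatrix}.$$
Then $(0,x)$ is a simple eigenpair, $\operatorname{sep}(0,S)=1$, and $\|A_\kappa\|=\sqrt{1+\kappa^2}$.

Shao's example for the classical method uses a matrix of this form with an explicit subspace. Since we do not know the rule, we offer it a family of subspaces and show that on one of them all the Ritz values have the same modulus.

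**Theorem 4.1.** *For $p\ge2$ and $c\ge1$ there are an order $k$ and a number $\epsilon_0>0$ with the following property. Let $0\le\kappa\le4c$ and $0<\epsilon\le\epsilon_0$. Let a rule bounded by $c$ be defined for $A=A_\kappa$ and its $p$-dimensional Krylov subspaces with $\sin\angle(x,\mathcal W)=\epsilon$. Then for one of these subspaces,*
$$\det(zI-B)=z^p-\delta,\qquad \tfrac23(\kappa-2c)\,t\le|\delta|\le\tfrac12.\tag{4.1}$$
*This subspace contains a vector $d$ with*
$$x^Hd=0,\qquad x^HAd=\kappa,\qquad\|d\|\le4c.\tag{4.2}$$

*Proof.* Put $m=p-1$, and choose $0<s<1$ with $2^{-m}(1-s^2)^{-1/2}>4c$. Let $\Omega$ be the set of monic polynomials of degree $m$ with all zeros in $|z|<s$. For $\phi\in\bar\Omega$, expand
$$\frac1{\phi(z)}=\sum_{j\ge0}a_jz^{-m-j},\qquad a_0=1,\qquad|a_j|\le\binom{m+j-1}{j}s^j.$$
Choose $J$, independent of $\phi$, so that the partial sum $F_\phi$ over $j\le J$ satisfies $|\phi F_\phi-1|\le\frac12$ on the unit circle. Take $k=J+p+1$ and
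$$g=F_\phi(S)e_0=\sum_{j=0}^Ja_je_{-m-j}.$$
Since $S$ is unitary,
$$\|\phi(S)g\|\le\tfrac32.\tag{4.3}$$

If $\phi\in\partial\Omega$, it has a zero $\zeta$ of modulus $s$, and $|F_\phi(z)|\ge2^{-m}|z-\zeta|^{-1}$ on the unit circle. Now $\|g\|$ is the root mean square of $|F_\phi|$ on the circle, and that of $|z-\zeta|^{-1}$ is $(1-s^2)^{-1/2}$. Hence
$$\|g\|>4c\qquad\text{for }\phi\in\partial\Omega.\tag{4.4}$$

The indices $-m-J,\dots,1$ are distinct modulo $k$. In this ordering, for $0\le i\le p$, the last nonzero entry of $S^ig$ is a one in position $i-m$. Thus these vectors are independent, and the distance $\eta$ from $g$ to $\operatorname{span}\{Sg,\dots,S^mg\}$ is a positive continuous function on $\bar\Omega$. By (2.1) and (4.3), $\eta\le\|\phi^*(S)g\|\le\frac32$.

Set $\beta=\eta/t$ and $b=(\beta,g)$. By compactness we may choose $\epsilon_0$ so that $\beta\ge12c\|g\|\ge12c$ on $\bar\Omega$. We have
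$$A^ib=(0,S^ig)\quad(1\le i\le m),\qquad A^pb=(\kappa,S^pg).$$
The Krylov subspace $\mathcal W$ generated by $b$ therefore has dimension $p$, depends continuously on $\phi$, and satisfies $\tan\angle(x,\mathcal W)=\eta/\beta=t$.

For any monic $\pi$ of degree $p$,
$$\pi(A)b=\bigl(\kappa+\beta\pi(0),\ \pi(S)g\bigr).$$
For $\pi=z\phi-\kappa/\beta$, this vector has norm at most $\frac32+\frac13<2$. Lemma 3.1 and the identity $\|I-\Pi\|=\|\Pi\|$ for nontrivial projectors [13] now give $\|\chi(A)b\|\le2c$. Write $\chi=z\psi-\delta$, where $\psi$ is monic of degree $m$ and $\delta$ is a scalar. Then
$$|\kappa-\beta\delta|\le2c,\qquad\|\chi(S)g\|\le2c.\tag{4.5}$$
Since $12c\le\beta\le3/(2t)$, the first inequality gives the bounds on $|\delta|$ in (4.1).

It remains to find $\phi$ for which $\psi=z^m$. Suppose that $\theta\psi+(1-\theta)\phi=z^m$ for some $\theta\in[0,1]$. Then $\theta\chi+(1-\theta)z\phi=z^p-\theta\delta$, and (4.3) and (4.5) imply
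$$\tfrac12\|g\|\le\|(S^p-\theta\delta I)g\|\le2c.\tag{4.6}$$
By (4.4), this cannot happen on $\partial\Omega$. The continuous map $\phi\mapsto\psi$ thus has the same degree at $z^m$ as the identity, and it takes the value $z^m$. At such a point, (4.6) with $\theta=1$ gives $\|g\|\le4c$. Hence $d=A^mb$ satisfies (4.2). ∎

Any Ritz pair with $\|\tilde x\|=1$ satisfies $\nu\tilde x=\Pi A\tilde x$. Since $Ax=0$,
$$|\nu|\le c\,\|A\|\sin\angle(x,\tilde x).\tag{4.7}$$
For $\kappa=4c$ we have $\|A\|\le5c$ and $|\delta|\ge\epsilon$, which yields the following corollary.

**Corollary 4.2.** *Let $\kappa=4c$ in Theorem 4.1. On the subspace given there, every Ritz value and every Ritz vector satisfy*
$$|\nu|\ge\epsilon^{1/p},\qquad\sin\angle(x,\tilde x)\ge\frac{\epsilon^{1/p}}{5c^2}.$$

The matrix here depends only on $p$ and $c$, so the conclusion applies even to a rule designed for that matrix. By (3.1) and (4.1), all $p$ Ritz values tend to zero together. Thus the uniform separation condition fails on these subspaces.

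## 5. The convergence of Ritz pairs

A test space that contains the left eigenvector reproduces the eigenvalue exactly. For a normal matrix this is easy to arrange if $x$ is known. However, (3.2) shows that gathering the Ritz values near the eigenvalue damages the Ritz vectors.

**Corollary 5.1.** *Let $\kappa=0$ in Theorem 4.1, so that $A$ is normal. On the subspace given there, every Ritz vector satisfies $\tan\angle(x,\tilde x)\ge\epsilon^{1/p}/c$.*

*Proof.* We may assume that the tangent is finite. All Ritz values have the same modulus, so (3.2) and (4.7) give $t\le c^{p-1}\tan^p\angle(x,\tilde x)$. ∎

We next remove the bound on the projector. To do so we fix the subspace and let the matrix vary. Consider the problems
$$A=\begin{pmatrix}0&0\\0&U\end{pmatrix},\qquad\mathcal W=u^\perp,\qquad u=\begin{pmatrix}\epsilon\\ \sqrt{1-\epsilon^2}\,e_p\end{pmatrix},\tag{5.1}$$
where $U$ ranges over the unitary matrices of order $p\ge2$. Each $A$ is normal, $\|A\|=\operatorname{sep}(0,U)=1$, and the first coordinate vector $x$ satisfies $\sin\angle(x,\mathcal W)=\epsilon$.

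**Theorem 5.2.** *Let a biorthogonal rule be defined on the problems (5.1), and let $0\le r<1$. Then there is a $U$ for which either no Ritz value lies in $|z|\le r$, or all of them do and every Ritz vector satisfies*
$$t\cot\angle(x,\tilde x)\le r^{p-1}.$$
*In particular, if the rule always yields a Ritz pair with $|\nu|\le r$ and $\tan\angle(x,\tilde x)\le\sigma<\infty$, then*
$$r^{p-1}\sigma\ge t.\tag{5.2}$$

*Proof.* Put $m=p-1$, and suppose that for every $U=U(\alpha)$ some Ritz value lies in $|z|\le r$. Define the continuous map
$$h(z)=\begin{cases}0,&|z|\le r,\\[2pt] \dfrac{|z|-r}{1-r}\,\dfrac z{|z|},&r<|z|\le1,\\[6pt] z,&|z|>1.\end{cases}\tag{5.3}$$
Apply $h$ to the Ritz values and delete one zero. The result is a continuous family $f(\alpha)$ of multisets of $m$ finite points.

If $\alpha$ is on the boundary, $U(\alpha)$ has an eigenvector $y$ with last component zero. Then $(0,y)$ is an eigenvector of $A$ lying in $\mathcal W$, and its eigenvalue is a Ritz value for every test space. This eigenvalue is a zero of $\Phi_\alpha$ of modulus one, and it is fixed by $h$. By Lemma 2.1, there is an $\alpha\in\mathbb D^m$ at which all Ritz values lie in $|z|\le r$.

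For this $\alpha$, no eigenvector of $A$ lies in $\mathcal W$. Choose $b\ne0$ with $u^HA^jb=0$ for $0\le j<p$. The vectors $b,\dots,A^{p-1}b$ lie in $\mathcal W$. They are independent, since otherwise their span would be invariant and would contain an eigenvector. Thus $\mathcal W$ is a Krylov subspace, and (3.2) completes the proof. ∎

The inequality (5.2) is sharp up to a factor $1-r$. To see this, note that $\operatorname{adj}(-A)=\det(-U)xx^H$. For $\mathcal V=v^\perp$ with $u^Hv\ne0$, formula (3.3) therefore gives
$$|\det B|=\epsilon\,\frac{|x^Hv|}{|u^Hv|}.\tag{5.4}$$

**Theorem 5.3.** *For each $0<r<1$ there is a biorthogonal rule on the problems (5.1) that always yields a Ritz pair with*
$$|\nu|\le r,\qquad\tan\angle(x,\tilde x)\le\frac{t}{(1-r)\,r^{p-1}}.$$

*Proof.* Take $v=(\omega,e_p)$ with $\omega=r^p/t$. Then $u^Hv\ge\sqrt{1-\epsilon^2}$, and (5.4) gives $0<|\det B|\le r^p$. Hence some Ritz value satisfies $0<|\nu|\le r$. It is not an eigenvalue of $A$, so its Ritz vector is
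$$(A-\nu I)^{-1}v=\bigl(-\omega/\nu,\ (U-\nu I)^{-1}e_p\bigr).$$
The tangent of its angle with $x$ is at most $r/((1-r)\omega)$. ∎

Measure the error of a pair by $\max\{|\nu|,\tan\angle(x,\tilde x)\}$, and suppose that $t<1$. Taking $r=t^{1/p}$ in both theorems, we find that the best worst-case error of a biorthogonal rule on (5.1) lies between $t^{1/p}$ and $t^{1/p}/(1-t^{1/p})$. It is therefore asymptotic to $\epsilon^{1/p}$, with constant one.

The rule in Theorem 5.3 uses the eigenvector. A practical rule is more likely to be a smooth formula that does not depend on the coordinate system. Such a rule fares worse.

**Corollary 5.4.** *Let a biorthogonal rule be defined for the matrices in (5.1) and all subspaces of dimension $p$. Suppose that $\Pi(A,Q\mathcal W)=Q\,\Pi(A,\mathcal W)Q^H$ for every unitary $Q$ commuting with $A$, and that*
$$\|\Pi(A,\mathcal W)-\Pi(A,\mathcal W')\|\le\gamma\sin\angle(\mathcal W,\mathcal W').$$
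*If $\gamma\epsilon^2<1$, then for one of the problems (5.1) every Ritz vector satisfies*
$$\cot\angle(x,\tilde x)\le\gamma^{1-1/p}\,\epsilon^{1-2/p}.$$

*Proof.* Let $Q=\operatorname{diag}(-1,I)$ and $e=(0,e_p)$. Since $\sin\angle(\mathcal W,Q\mathcal W)=2\epsilon\sqrt{1-\epsilon^2}$,
$$2|x^H\Pi e|=|x^H(\Pi-Q\Pi Q^H)e|\le2\gamma\epsilon\sqrt{1-\epsilon^2}.$$
On the other hand, $I-\Pi=vu^H/u^Hv$ gives $|x^H\Pi e|=\sqrt{1-\epsilon^2}\,|x^Hv|/|u^Hv|$. By (5.4), $|\det B|\le\gamma\epsilon^2$ for every $U$. Hence the second alternative of Theorem 5.2 holds with $r=(\gamma\epsilon^2)^{1/p}$. ∎

For these rules the worst-case error of the Ritz vectors does not tend to zero. When $p\ge3$, all the Ritz vectors can become orthogonal to $x$ in the limit.

Continuity is essential in Theorem 5.2, and on the family (5.1) one branch is enough to escape it. Take $v=(0,\ e_p\pm\frac12Ue_p)$, with the sign of $\operatorname{Re}U_{pp}$. Then $u^Hv\ne0$, and
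$$\tilde x=\Bigl(-\bigl(\bar U_{pp}\pm\tfrac12\bigr)/t,\ \ U^He_p\pm\tfrac12e_p\Bigr)$$
lies in $\mathcal W$ and satisfies $A\tilde x=v$. Thus $(0,\tilde x)$ is a Ritz pair with $\tan\angle(x,\tilde x)\le3t$.

## 6. Eigenspaces

Biorthogonality is also essential in Theorem 5.2. On the problems (5.1), the continuous choice $v=(0,Ue_p)$ gives a regular pencil. It has the Ritz value $0$ and the optimal Ritz vector $(-1/t,e_p)$. Like a harmonic method, this rule is free to send unwanted Ritz values through infinity.

We can block this escape by placing a second wanted eigenvalue outside the unit circle. Let $2\le\ell<p$, let $L=\operatorname{diag}(0,2,-2,\dots,-2)$ have order $\ell$, and consider
$$A=\begin{pmatrix}L&0\\0&U\end{pmatrix},\qquad\mathcal W=u^\perp,\qquad u=\frac{\epsilon}{\sqrt2}(x_1+x_2)+\sqrt{1-\epsilon^2}\,e_{p+1}.\tag{6.1}$$
Here $U$ ranges over the unitary matrices of order $p-\ell+1$, and $X=(x_1\ \cdots\ x_\ell)$ consists of the first $\ell$ columns of the identity.

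The matrix $A$ is normal, $\|A\|=2$, and the sine of the angle between the range of $X$ and $\mathcal W$ is $\epsilon$. Treating the first column of $PL-UP$ separately from the others shows that $\operatorname{sep}(L,U)\ge1/\sqrt2$.

**Theorem 6.1.** *Let any rule be defined on the problems (6.1), and let $q$ be the largest prime power not exceeding $p-\ell$. Then there is a $U$ for which every Ritz pair with $\ell$ columns satisfies*
$$\max\{\|N-L\|,\ \|\tilde X-X\|\}>\tfrac14\,\epsilon^{1/(q+1)}.$$
*If the rule is biorthogonal, the same holds with $q=p-\ell$.*

*Proof.* Put $r=\frac14\epsilon^{1/(q+1)}$, and suppose that for every $U$ some Ritz pair has error at most $r$. Write $\lambda_1=0$ and $\lambda_2=2$.

By the Bauer–Fike theorem and continuity of eigenvalues, $N$ has an eigenvalue $\nu$ within $r$ of $\lambda_i$ for each $i=1,2$. A corresponding unit eigenvector $y$ satisfies $\|(L-\nu I)y\|\le r$. Its component orthogonal to the $i$th coordinate vector therefore has norm at most $r/(2-r)\le r$. Taking $\tilde x=\tilde Xy$, we obtain a Ritz value and a unit Ritz vector with
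$$|\nu-\lambda_i|\le r,\qquad\tilde x=\xi x_i+w,\qquad w\perp x_i,\qquad\|w\|\le2r.\tag{6.2}$$

We next show that for some $U$, one of the disks $|z-\lambda_i|\le r$ contains $q+1$ Ritz values. Take $U=\operatorname{diag}(I_{p-\ell-q},U(\alpha))$ with $\alpha\in\bar{\mathbb D}^q$. Independent eigenvectors of $A$ in $\mathcal W$ each contribute a linear factor to the determinant of the pencil. We may therefore delete $\ell-2$ copies of $-2$ and $p-\ell-q$ copies of $1$ from the Ritz values, leaving $q+2$ points. For the same reason, when $\alpha$ is on the boundary, the remaining points include a zero of $\Phi_\alpha$ of modulus one.

Apply to these points the continuous map that equals $h(z)$ for $|z|\le1$, equals $2+h(z-2)$ for $|z-2|\le1$, and is the identity elsewhere. Here $h$ is given by (5.3). By (6.2), we can then delete one copy of $0$ and one of $2$. This leaves a continuous family of multisets of $q$ points that satisfies the boundary condition of Lemma 2.1.

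If the rule is biorthogonal, all the points are finite, and part 1 of the lemma gives the claim. Otherwise, apply a homeomorphism of $\hat{\mathbb C}$ that fixes $\bar{\mathbb D}$ pointwise and takes $2$ to $\infty$, and use part 2.

Fix such a $U$ and $i$, take the pair (6.2), and define
$$F(z)=(z-\lambda_i)\,u^H(zI-A)^{-1}\tilde x=\frac{\epsilon\xi}{\sqrt2}+(z-\lambda_i)\,u^H(zI-A)^{-1}w.$$
The eigenvalue $\lambda_i$ is simple, and the other eigenvalues of $A$ are at distance at least one from it. Hence $F$ is analytic for $|z-\lambda_i|<1$, and
$$|F(z)|\le\frac{\epsilon|\xi|}{\sqrt2}+\|w\|\qquad\text{for }|z-\lambda_i|=\tfrac12.$$

Let $\mathcal V=v^\perp$. Then $(A-\nu I)\tilde x=\mu v$ for some scalar $\mu$. Since $u^H\tilde x=0$,
$$(z-\nu)F(z)=\mu\,(z-\lambda_i)\,\frac{u^H\operatorname{adj}(zI-A)\,v}{\det(zI-A)}.$$
By (3.3), either $F$ vanishes identically or it has at least $q$ zeros in $|z-\lambda_i|\le r$. Jensen's inequality, which is trivial in the first case, gives
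$$\frac{\epsilon|\xi|}{\sqrt2}=|F(\lambda_i)|\le(2r)^q\Bigl(\frac{\epsilon|\xi|}{\sqrt2}+2r\Bigr).$$
But $2r\le\frac12$ and $|\xi|\ge\sqrt3/2$. It follows that
$$\frac{\sqrt3}{4\sqrt2}\,\epsilon\le(2r)^{q+1}=\frac{\epsilon}{2^{q+1}}\le\frac\epsilon4,$$
which is a contradiction. ∎

The theorem concerns all Ritz pairs, so it includes the unitary adjustments of $(N,\tilde X)$ allowed in [8]. It applies to the harmonic method with any fixed target that is neither on the unit circle nor an eigenvalue of $L$. Since $q\ge1$, a single extra dimension in $\mathcal W$ already rules out a worst-case bound that is linear in $\epsilon$.

## 7. Refined Ritz vectors

The refined Ritz vector for a Ritz value $\nu$ is a unit vector $\hat x\in\mathcal W$ that minimizes $\|(A-\nu I)\hat x\|$. For a fixed simple eigenpair, its error is $O(\epsilon+|\nu-\lambda|)$ by [8, Theorem 7.1]. With (3.1), this gives $O(\epsilon^{1/p})$ for every bounded rule. One might hope that the minimization repairs a poor Ritz value, but in the example of Section 4 it does not.

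**Theorem 7.1.** *Let $\kappa=4c$ in Theorem 4.1. On the subspace given there, every refined Ritz vector, for every Ritz value, satisfies*
$$\tan\angle(x,\hat x)\ge\frac{\epsilon^{1/p}}{36c^2}.$$

*Proof.* Let $\rho=\|(A-\nu I)\hat x\|$ and
$$H=(A-\nu I)^H(A-\nu I)-\rho^2I.$$
Since $|\nu|<1$ and $\rho\le\|A-\nu I\|$, we have $\|H\|\le\|A-\nu I\|^2\le36c^2$. The minimality of $\hat x$ implies that $H\hat x\perp\mathcal W$. In particular, $d^HH\hat x=0$ for the vector $d$ in (4.2).

From $(A-\nu I)x=-\nu x$ and (4.2), we get $d^HHx=-4c\nu$. Writing $\hat x=\xi x+w$ with $w\perp x$, we obtain
$$4c\,|\nu|\,|\xi|=|d^HHw|\le4c\cdot36c^2\,\|w\|.$$
The result follows from $|\nu|\ge\epsilon^{1/p}$. ∎

## 8. Discussion

The exponent $1/p$ of Jia and Stewart is the best possible for all bounded oblique projections with continuous test spaces, both for Ritz values and for refined Ritz vectors. No choice of such test spaces can guarantee their uniform separation condition. For Ritz pairs the obstruction persists on normal matrices with no bound on the projector. For eigenspaces it persists, with the exponent of Theorem 6.1, when infinite Ritz values are allowed.

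These are worst-case results. In Theorem 4.1 and its consequences, the matrix is fixed and the subspace depends on the rule and on $\epsilon$. In Theorems 5.2 and 6.1 and Corollary 5.4, it is the matrix that depends on them, within a compact family of well-conditioned problems.

This also explains why there is no conflict with [10]. On the family (5.1), almost every Gaussian test space defines a biorthogonal rule, and so has a bad matrix. But that matrix depends on the draw, and a matrix chosen beforehand is unlikely to be bad. A method of the form (1.1) that is to have linear error bounds without a separation hypothesis must therefore use randomness or a discontinuous choice of test space. Our bounds do not cover further processing, such as minimizing the residual over both the vector and the shift.

We do not know whether the restriction to prime powers in Theorem 6.1 is necessary. The first undecided case is $p-\ell=6$.
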